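# Covariance estimation simultaneously over all lags for associated random variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a strictly stationary associated sequence with uniform marginals, the histogram estimator of the covariance between indicator functions is consistent at each fixed lag once the variance $v_n$ of the sample mean tends to zero. We ask when it is consistent at all lags $k<n$ simultaneously, the error at lag $k$ having the usual weight $1-k/n$. We prove that $v_n=o(\log^{-2}n)$ suffices, and that $v_n=o(\log^{-1}n)$ suffices for limits of increasing functions of independent variables. Both exponents are optimal for the worst case error. The exponent 1 is shown to be optimal by a single sequence. The exponent 2 is shown to be optimal by sequences depending on the sample size, built from random lattices, whose association follows from Kazhdan's property (T).

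## 1 Introduction

Let $X_n$, $n\ge1$, be a strictly stationary sequence of random variables, uniform on $[0,1]$. Suppose it is associated in the sense of Esary, Proschan, Walkup [8]: any two bounded coordinatewise nondecreasing functions of finitely many of the variables have nonnegative covariance. Under suitable decay assumptions the empirical process has a gaussian limit, whose covariance is a series in the functions

$$\varphi_k(s,t)=\mathrm P(X_1\le s,X_{k+1}\le t)-st,\qquad k\ge1 .$$

This led Henriques, Oliveira [12] to the estimator

$$\widehat\varphi_{k,n}(s,t)=\frac1{n-k}\sum_{i=1}^{n-k}\left(I_{[0,s]}(X_i)I_{[0,t]}(X_{i+k})-st\right).$$

For each fixed $k$ they proved almost sure convergence, uniformly in $(s,t)$, under a condition equivalent to

$$v_n=\mathrm{Var}(\overline X_n)\longrightarrow0,\qquad\text{where } \overline X_n=\frac1n\sum_{i=1}^nX_i. \tag{1}$$

They also proved asymptotic normality when $\sum_j\mathrm{Cov}^{1/3}(X_1,X_j)<\infty$. Garg, Dewan [9] relaxed the exponent $1/3$ by means of an inequality of Demichev [7]. Estimating the limit covariance requires a growing number of lags, and this was treated by Henriques, Oliveira [13], [14] under geometric or polynomial decay of the covariances.

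Condition (1) does not involve the lag. It is therefore natural to ask whether the convergence is uniform in $k$ too, that is, whether

$$D_n=\max_{1\le k<n}\Big(1-\frac kn\Big)\sup_{s,t\in[0,1]}\left|\widehat\varphi_{k,n}(s,t)-\varphi_k(s,t)\right|$$

tends to zero. The weight only discounts the last lags, for which few pairs are observed. The unweighted maximum over $k\le n/2$ is at most $2D_n$.

For ordinary autocovariances, uniformity in the lag goes back to Hannan [11], who considered purely nondeterministic processes. Xiao, Wu [23] obtained the rate $(\log n/n)^{1/2}$ for functions of independent innovations with polynomially decreasing dependence coefficients. We know of no earlier result covering all lags under association and a covariance condition alone.

The answer depends on where the association comes from. Following Kahn [15], call a random vector *UI* (underlying independents) if it is a limit in distribution of nondecreasing functions of finitely many independent Bernoulli variables. Call a sequence UI if all its finite subvectors are. Such sequences are associated. They include nondecreasing functions of arbitrary independent real variables, and binary laws satisfying the FKG lattice condition. Kahn asked whether every associated binary law is UI, and Gladkov [10] showed that this is not so. We find that the two classes have different statistical thresholds.

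In Section 2 we prove that $D_n\to0$ almost surely if $v_n=o(\log^{-2}n)$. For UI sequences $v_n=o(\log^{-1}n)$ is enough, an averaged form of the condition of Berman [5] for gaussian maxima. In Section 3 we construct a UI sequence with $v_n=O((\log\log n)^4/\log n)$ for which convergence fails, so (1) is not sufficient. We then construct, for each large $n$, an associated sequence with $v_n=O((\log\log n)^4/\log^2n)$ for which $D_n>1/5$ with probability close to one. This second sequence depends on $n$. It determines the critical exponent for the worst case error, but we do not know whether one fixed sequence with $v_n=O(\log^{-a}n)$, $1<a<2$, can fail. Section 4 gives the resulting error criteria.

Unless stated otherwise, $X_n$, $n\geq 1$, is as in the first paragraph. The letter $C$ denotes constants that may change from line to line.

## 2 Convergence of the estimator over all lags

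As in Newman [20], write $f\ll S$ when $S+f$ and $S-f$ are both nondecreasing. Equivalently, $|f(y)-f(x)|\le S(y)-S(x)$ whenever $x\le y$. For a given $S$, this class of functions $f$ is closed under maxima, averages, change of sign and addition of constants. For bounded functions of an associated vector, Newman's inequality states that

$$f\ll S,\quad g\ll S'\quad\Longrightarrow\quad|\mathrm{Cov}(f,g)|\le\mathrm{Cov}(S,S'). \tag{2}$$

It follows by adding the nonnegative quantities $\mathrm{Cov}(S+f,S'\mp g)$ and $\mathrm{Cov}(S-f,S'\pm g)$.

A variance bound gives tails that are too weak for a union bound over $n$ lags. We apply (2) to the maxima themselves instead.

**Lemma 1** *Let $f_1,\dots,f_N\ll S$ be bounded functions on $[0,1]^n$, evaluated at an associated vector $X$. Then*

$$\mathrm E\max_j(f_j-\mathrm Ef_j)\le\lceil\log_2N\rceil\,\mathrm{Var}^{1/2}(S). \tag{3}$$

*If $X$ is UI and the functions are almost surely continuous at $X$, then*

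$$\mathrm E\max_j(f_j-\mathrm Ef_j)\le2\sqrt{\log N}\;\mathrm{Var}^{1/2}(S). \tag{4}$$

Proof: We may suppose that the $f_j$ are centered. Let $f,g\ll S$ have means at most $a$. Add nonnegative constants to obtain functions $f',g'$ with mean $a$. Since $(f'-g')/2\ll S$, (2) gives

$$\mathrm E\max(f,g)\le \mathrm E\max(f',g')=a+\tfrac12\mathrm E|f'-g'|\le a+\mathrm{Var}^{1/2}(S).$$

Also $\max(f,g)\ll S$. Pairing off the functions in $\lceil\log_2N\rceil$ successive rounds proves (3).

For (4) we use exponential weights, as is customary for gaussian maxima (see Chatterjee [6]). Both sides of (4) pass to limits in distribution. So we may suppose that $X$ is a nondecreasing function of independent Bernoulli variables $B_1,\dots,B_r$, truncated if necessary to take values in $[0,1]^n$.

Let $\nabla_lF$ be the conditional expectation, given $B_1,\dots,B_{l-1}$, of the increment of $F$ when $B_l$ is changed from 0 to 1. The martingale decomposition gives

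$$\mathrm{Cov}(F,G)=\sum_l\mathrm{Var}(B_l)\,\mathrm E(\nabla_lF\,\nabla_lG).$$

For $\beta>0$ put $p_j=e^{\beta f_j}/\sum_ie^{\beta f_i}$. From $dp_j=\beta p_j(df_j-\sum_ip_i\,df_i)$ we see that the map $(f_j)\mapsto(p_j)$ is $\beta$-Lipschitz from $\ell^\infty$ to $\ell^1$. Hence

$$|\nabla_lf_j|\le\nabla_lS,\qquad\sum_j|\nabla_lp_j|\le\beta\,\nabla_lS .$$

The entropy of $(p_j)$ is at most $\log N$, so $\max_jf_j\le\sum_jp_jf_j+\beta^{-1}\log N$. Therefore

$$\mathrm E\max_jf_j\le\sum_j\mathrm{Cov}(p_j,f_j)+\frac{\log N}\beta\le\beta\,\mathrm{Var}(S)+\frac{\log N}\beta ,$$

and (4) follows by optimizing in $\beta$. ■

**Theorem 1** *There is an absolute constant $C$ such that, for all $n\ge2$,*

$$\mathrm ED_n\le C\,(v_n\log^2n)^{1/4}.$$

*If the sequence is UI, then $\mathrm ED_n\le C\,(v_n\log n)^{1/4}$.*

Proof: Fix an integer $h\ge1$ and let $g_a(x)=\min\{1,(a-hx)_+\}$ for $a=0,\dots,h+1$. If $a/h\le s\le(a+1)/h$ with $a<h$, then $g_a\le I_{[0,s]}\le g_{a+2}$ on $[0,1]$, and the integrals of the two bounds differ by at most $2/h$. Define

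$$f_{k,a,b}=\frac1n\sum_{i=1}^{n-k}g_a(X_i)g_b(X_{i+k}),\qquad M_{n,h}=\max_{k,a,b}|f_{k,a,b}-\mathrm Ef_{k,a,b}| .$$

The bounds on the indicators yield

$$D_n\le M_{n,h}+\frac4h. \tag{5}$$

Each $X_i$ occurs in at most two terms of $f_{k,a,b}$, so $f_{k,a,b}\ll2h\overline X_n$.

Put $u_n=v_n\log^2n$ in general, and $u_n=v_n\log n$ in the UI case. There are at most $2n(h+2)^2$ functions $\pm f_{k,a,b}$, so Lemma 1 gives

$$\mathrm EM_{n,h}\le Ch\sqrt{u_n}\qquad\text{for } h\le3n. \tag{6}$$

If $u_n\ge1$ the theorem follows from $D_n\le1$. Otherwise take $h=\lceil u_n^{-1/4}\rceil$ in (5) and (6). This is at most $3n$ because $v_n\ge1/(12n)$. ■

Almost sure convergence needs no stronger condition, because association squares the Chebyshev bound.

**Theorem 2** *Suppose that $v_n=o(\log^{-2}n)$, or that the sequence is UI and $v_n=o(\log^{-1}n)$. Then $D_n\to0$ almost surely.*

Proof: Fix $h$ and $\eta>0$. Put $M'_n=M_{n,h}-\mathrm EM_{n,h}$ and $S_n=2h(\overline X_n-1/2)$. Since $M_n'\ll S_n$, the function $M'_n+S_n$ is nondecreasing and $M'_n-S_n$ is nonincreasing. Both are centered, and by (2) their variances are at most $16h^2v_n$. By association and Chebyshev's inequality,

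$$\mathrm P(M'_n>2\eta,\ |S_n|\le\eta)\le\mathrm P(M'_n+S_n>\eta)\,\mathrm P(M'_n-S_n>\eta)\le\left(\frac{16h^2v_n}{\eta^2}\right)^2 .$$

In both cases this is $O(\log^{-2}n)$, so it is summable along $n_j=\lceil(1+\eta)^j\rceil$.

By the ergodic theorem $S_n$ converges almost surely, and the limit is zero because $v_n\to0$. Moreover $\mathrm EM_{n,h}\to0$ by (6). The Borel-Cantelli lemma and (5) now give

$$\limsup_jD_{n_j}\le2\eta+\frac4h\qquad a.s.$$

For $n\le n'$ we have $nD_n\le n'D_{n'}+n'-n$, since each sum acquires $n'-n$ centered terms bounded by one. Thus $\limsup_nD_n\le(1+\eta)(2\eta+4/h)+\eta$ almost surely. It remains to let $\eta\to0$ and $h\to\infty$. ■

Splitting the lags at $\sqrt n$ shows that

$$v_n\le Cn^{-1/2}+\sup_{k\ge\sqrt n}\mathrm{Cov}(X_1,X_{k+1}). \tag{7}$$

So Theorem 2 applies whenever $\mathrm{Cov}(X_1,X_n)=o(\log^{-2}n)$, or $o(\log^{-1}n)$ in the UI case.

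## 3 Sharpness of the conditions

Both examples are binary sequences that are nearly uncorrelated at every fixed lag, but nearly periodic with a random period. We measure near periodicity by

$$Q_n(\xi)=\min_{1\le k<n}\frac1n\Big(k+\sum_{i=1}^{n-k}|\xi_i-\xi_{i+k}|\Big)\in[0,1].$$

We write $\mathbb T=\mathbb R/\mathbb Z$, and $|t|_{\mathbb T}$ for the distance from $t$ to the nearest integer.

**Lemma 2** *Let $\xi$ be a strictly stationary associated sequence with values in $\{0,1\}$, and let $s=\mathrm P(\xi_1=0)\in(0,1)$ and $c_k=\mathrm{Cov}(\xi_1,\xi_{k+1})$. There is a strictly stationary associated sequence $X$ with uniform marginals, which is UI if $\xi$ is, such that $\mathrm{Cov}(X_1,X_{k+1})=c_k/4$ for $k\ge1$ and*

$$D_n\ge s(1-s)-\sup_{k\ge1}c_k-|\overline\xi_n-\mathrm E\xi_1|-Q_n(\xi)\qquad a.s.$$

Proof: Take independent uniform variables $V_i$, independent of $\xi$, and put

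$$X_i=(1-\xi_i)sV_i+\xi_i\big(s+(1-s)V_i\big).$$

This variable is uniform. It is a continuous nondecreasing function of $(\xi_i,V_i)$, and $\mathrm E(X_i\mid\xi)=(s+\xi_i)/2$. This proves everything except the inequality.

For the inequality, note that $I_{[0,s]}(X_i)=1-\xi_i$ almost surely, and that

$$(1-\xi_i)(1-\xi_{i+k})\ge1-\xi_i-|\xi_i-\xi_{i+k}| .$$

The left side has mean $s^2+c_k$. Subtract this mean and sum over $i\le n-k$, with $k$ attaining the minimum in $Q_n$. ■

To reduce moderate correlations while keeping those close to one, we use the tribes function of Ben-Or, Linial [4]. Its noise sensitivity was studied by Mossel, O'Donnell [19].

**Lemma 3** *Let $Z$ be a strictly stationary binary sequence, with $q=\mathrm P(Z_0=1)>0$ and $\delta_k=\mathrm P(Z_k=0\mid Z_0=1)$. From independent copies $Z^{ij}$ of $Z$ define*

$$\xi_x=\max_{j\le T}\,\min_{i\le m}Z^{ij}_x ,\qquad x\in\mathbb Z. \tag{8}$$

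*Then $\mathrm P(\xi_0=0)=(1-q^m)^T$ and, with $\lambda=Tq^m$,*

$$\mathrm{Cov}(\xi_0,\xi_k)\le\lambda(1-\delta_k)^m,\qquad\mathrm P(\xi_0\ne\xi_k)\le2\lambda m\delta_k .$$

Proof: A given minimum equals one at time 0 with probability $a=q^m$. It equals one at both times $0$ and $k$ with probability $c=a(1-\delta_k)^m$. The covariance is therefore $(1-2a+c)^T-(1-2a+a^2)^T\le Tc$. A union bound gives $\mathrm P(\xi_0\ne\xi_k)\le2T(a-c)\le 2\lambda m\delta_k$. ■

**Theorem 3** *There exist a strictly stationary UI sequence with uniform marginals and integers $n_j\to\infty$ such that*

$$\mathrm{Cov}(X_1,X_{k+1})=O\left(\frac{(\log\log k)^4}{\log k}\right)\qquad\text{and}\qquad\liminf_jD_{n_j}>\frac15\quad a.s.$$

Proof: Let $\mathcal B$ be the class of binary sequences of the form

$$\xi_x=\Phi\left(B^l_{x-i}:1\le l\le r,\ 0\le i\le R\right), \tag{9}$$

where $\Phi$ is nondecreasing and the $B^l_x$ are independent Bernoulli variables with parameters $p_l\in(0,1)$. We shall repeatedly replace the inputs $B^l$ by sequences that look independent locally but have a random near period.

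*Step 1: The new inputs.* Given integers $m$ and $L$, take a Poisson process on $\mathbb Z\times\mathbb T^2$ with constant intensity $(m\log2)/L$. A point $(z,\alpha,u)$ is *alive* at $x$ if $z\le x<z+L$. It *covers* $x$ if, in addition, $u+(x-z)\alpha\in[0,1/m)$ modulo 1. Let $Z_x=1$ when some point covers $x$, and $Z_x=0$ otherwise.

Then $Z\in\mathcal B$. As inputs we may take, for each $z$ and each nonempty $A\subset\{0,\dots,L-1\}$, the indicator that some point with first coordinate $z$ covers exactly the set $z+A$. Indicators that vanish almost surely are discarded.

The mean number of points covering $x$ is $\log2$, so $q=1/2$. The phases of a point at two distinct times are independent and uniform, so the mean number covering both times is at most $(\log2)/m$. Hence, for $k\ne0$,

$$\mathrm P(Z_0=Z_k=1)=\mathrm P(Z_0=Z_k=0)\le2^{1/m}/4 ,$$

and $(1-\delta_k)^m\le2^{1-m}$.

Given $p\in(0,1)$, apply (8) with $T=\lfloor-2^m\log(1-p)\rfloor$. By Lemma 3 we obtain $\zeta\in\mathcal B$ such that, whatever $L$ is,

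$$\lim_{m\to\infty}\mathrm E\zeta_0=p,\qquad\mathrm{Cov}(\zeta_0,\zeta_k)\le C2^{-m}\quad(k\ne0). \tag{10}$$

*Step 2: The replacement.* Fix $\xi$ as in (9). In this step constants may depend on $\xi$. Put

$$J=\lceil m^{5/2}2^m\rceil,\qquad n=J^{4J},\qquad L=n^2 .$$

Define $\xi^*\in\mathcal B$ by replacing the sequences $B^l$ with independent sequences $\zeta^l$ from Step 1, constructed for $p=p_l$. We establish three properties as $m\to\infty$.

(a) *The finite dimensional distributions of $\xi^*$ converge to those of $\xi$.* Any $\{0,1\}$-valued function of binary variables is $\ll$ their sum. By (2), (10) and induction on the number of factors, the mean of any product of distinct variables $\zeta^l_x$ therefore tends to the product of the corresponding $p_l$.

(b) *We have $\mathrm{Cov}(\xi^*_0,\xi^*_k)\le C2^{-m}$ for $k>R$, and this covariance vanishes for $k\ge L+R$.* The bound follows from (2) and (10) in the same way. The vanishing follows from independence.

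(c) *We have $\mathrm EQ_n(\xi^*)\to0$.* The construction uses at most $Cm2^m$ Poisson processes. The mean number of their points alive at some but not all of the times $1-R,\dots,n$ is at most $Cm^22^m(n+R)/L$, which tends to zero. The mean number alive at all these times is at most $Cm^22^m=o(J)$. So, with probability tending to one, there are no points of the first kind and at most $J$ of the second.

On that event, Dirichlet's approximation theorem gives an integer $K$ with $1\le K\le J^{2J}=\sqrt n$ and $|K\alpha|_{\mathbb T}\le J^{-2}$ for all these points. The event and the least such $K$ depend only on the coordinates $(z,\alpha)$. Given these coordinates, the phases $u$ are uniform. Hence, for $1\le i\le n-K$, the conditional probability that $\xi^*_i\ne\xi^*_{i+K}$ is at most $2(R+1)J\cdot J^{-2}$. This proves (c).

*Step 3: Iteration.* Put

$$\tau(k)=10^{-3}\,\frac{(\log\log k')^4}{\log k'},\qquad k'=\max(k,e^{e^4}).$$

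This function is positive, nonincreasing and smaller than $1/200$. We construct $\xi^{(j)}\in\mathcal B$ and $n_1<n_2<\cdots$ such that

$$\mathrm{Cov}(\xi^{(j)}_0,\xi^{(j)}_k)<\tau(k)\ \ (k\ge1),\qquad\Big|\mathrm E\xi^{(j)}_0-\frac12\Big|<\frac1{10},\qquad\mathrm EQ_{n_i}(\xi^{(j)})<2^{-i}\ \ (i\le j). \tag{11}$$

Let $\xi^{(0)}$ consist of independent fair bits. Given $\xi^{(j)}$, apply Step 2 with $m$ large, and set $\xi^{(j+1)}=\xi^*$ and $n_{j+1}=n$.

By (a), the finitely many strict inequalities concerning $k\le R$, the mean, and $i\le j$ are preserved. The inequality for $i=j+1$ follows from (c). Finally, $\log L$ has order $m^{7/2}2^m$, so $\tau(L+R)$ has order $m^{1/2}2^{-m}$. Thus (b) gives the inequalities for $k>R$.

By compactness, a subsequence of the $\xi^{(j)}$ converges in distribution to some $\xi$. This limit is strictly stationary and UI, and it satisfies (11) for all $i$, with weak inequalities. In particular $Q_{n_i}(\xi)\to0$ almost surely. The covariances tend to zero, so also $\overline\xi_n\to\mathrm E\xi_1$ almost surely. Lemma 2 yields $\liminf_iD_{n_i}\ge0.24-0.005>1/5$. ■

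By Theorem 1, no UI construction can reach the exponent 2. The next example needs a different source of association.

**Theorem 4** *For every sufficiently large $n$ there is a strictly stationary associated sequence with uniform marginals, depending on $n$, such that*

$$\sup_{k\ge1}\mathrm{Cov}(X_1,X_{k+1})\le C\,\frac{(\log\log n)^4}{\log^2n},$$

*where $C$ is absolute, and such that $\mathrm P(D_n>1/5)\to1$ as $n\to\infty$.*

Proof: Let $d$ be the largest integer with $(12d)^d\le\sqrt n$. Then $d\sim\log n/(2\log\log n)$, and we suppose $d\ge3$.

The sequence will be made of square waves whose frequencies are drawn from a random measure attached to a lattice in $\mathbb R^d$. The pigeonhole principle gives these waves a common near period. Mixing over the lattice could destroy association. However, Lipschitz functions of the lattice fluctuate only by $O(1/d)$, and we show that a common perturbation of that size restores it. The proof has five steps.

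*Step 1: Concentration on the space of lattices.* Let $\Omega$ be the quotient of $\mathrm{SL}_d(\mathbb R)\times\mathbb T^d$ by the action $(A,\theta)\mapsto(\gamma A,\gamma\theta)$ of $\mathrm{SL}_d(\mathbb Z)$. A random point $\omega=(A,\theta)$ is obtained by taking $A$ from normalized Haar measure on a fundamental domain, and $\theta$ uniform and independent of $A$.

The group $\mathrm{SL}_d(\mathbb R)$ acts by $\omega g=(Ag,\theta)$ and preserves this probability. The action is ergodic. Indeed, an invariant function depends on $\theta$ only and is invariant under $\mathrm{SL}_d(\mathbb Z)$, which acts ergodically on $\mathbb T^d$.

We use two classical theorems on unitary representations.

- *Moore's theorem* (see [3]). A vector fixed by a closed noncompact subgroup of $\mathrm{SL}_d(\mathbb R)$ is fixed by the whole group.
- *Property (T) for $\mathrm{SL}_3(\mathbb R)$* (Kazhdan [16], see also [2]). There are a compact set $\mathcal K\subset\mathrm{SL}_3(\mathbb R)$ and $\kappa>0$ such that, in every unitary representation without nonzero fixed vectors, $\sup_{g\in\mathcal K}\|gf-f\|\ge\kappa\|f\|$ for all $f$.

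Embed $\mathrm{SL}_3(\mathbb R)$ in the upper left corner of $\mathrm{SL}_d(\mathbb R)$. The two theorems give, for $f\in L^2(\Omega)$,

$$\kappa^2\,\mathrm{Var}(f)\le\sup_{g\in\mathcal K}\mathrm E\big(f(\omega g)-f(\omega)\big)^2 , \tag{12}$$

with $\mathcal K$ and $\kappa$ independent of $d$. Deriving spectral gaps from property (T) is standard (see Leuzinger [18]). Here we need the dependence on $d$.

Let $\mathfrak p$ be the space of symmetric $d\times d$ matrices with trace zero, with the Hilbert-Schmidt norm. Consider a bounded measurable $f$ such that

$$f(\omega O)=f(\omega)\quad(O\in\mathrm{SO}(d)),\qquad|f(\omega e^H)-f(\omega)|\le\ell\|H\|\quad(H\in\mathfrak p). \tag{13}$$

By polar decomposition, $g\mapsto f(\omega g)$ is locally Lipschitz. The theorems of Rademacher and Fubini, together with invariance of the measure, show that $H\mapsto f(\omega e^H)$ is differentiable at $0$ for almost every $\omega$. Its gradient $\nabla f(\omega)\in\mathfrak p$ has norm at most $\ell$.

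The quadratic form

$$\mathcal E(H)=\mathrm E\langle\nabla f,H\rangle^2=\lim_{t\to0}t^{-2}\,\mathrm E\big(f(\omega e^{tH})-f(\omega)\big)^2$$

is invariant under conjugation by $\mathrm{SO}(d)$. This group acts irreducibly on $\mathfrak p$, so

$$\mathcal E(H)=\frac{\|H\|^2\,\mathrm E\|\nabla f\|^2}{\dim\mathfrak p},\qquad\dim\mathfrak p=\frac{(d+2)(d-1)}2 .$$

Writing $e^H=(e^{H/j})^j$, using the triangle inequality in $L^2$ and letting $j\to\infty$, we get $\mathrm E(f(\omega e^H)-f(\omega))^2\le\mathcal E(H)$. Each $g\in\mathcal K$ has the form $e^HO$, with $\|H\|$ bounded by an absolute constant. So (12) gives, for an absolute constant $C_0$,

$$\mathrm{Var}(f)\le\frac{C_0^2}{d^2}\,\mathrm E\|\nabla f\|^2 . \tag{14}$$

We pass to exponential moments by the argument of Aida, Stroock [1] (see also Ledoux [17]). Put $c=C_0\ell/d$ and $\Lambda(t)=\mathrm Ee^{t(f-\mathrm Ef)}$. Applying (14) to $e^{tf/2}$ gives $(1-c^2t^2/4)\Lambda(t)\le\Lambda(t/2)^2$. Since $\Lambda(2^{-j}t)^{2^j}\to1$, iteration gives $\Lambda(1/c)\le\prod_{j\ge0}(1-4^{-j-1})^{-2^j}\le e$. Thus (13) implies

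$$\mathrm E\exp\left(\pm\frac d{C_0\ell}(f-\mathrm Ef)\right)\le e . \tag{15}$$

*Step 2: A random measure on the frequencies.* Let $N$ be a standard gaussian vector in $\mathbb R^d$. Let $\psi_A$ be the square root of the density, on $\mathbb T^d$, of $AN/12$ modulo $\mathbb Z^d$. Define a probability measure on $\mathbb T$ by

$$\nu_\omega=\sum_{z\in\mathbb Z^d}|\widehat\psi_A(z)|^2\,\delta_{z\cdot\theta},$$

where $\delta_{z\cdot\theta}$ is the unit mass at $z\cdot\theta$. Its Fourier coefficients are

$$\widehat\nu_\omega(k)=\int_{\mathbb T^d}\psi_A(x)\psi_A(x+k\theta)\,dx\ge0 .$$

Since $\psi_{\gamma A}(\gamma x)=\psi_A(x)$ for $\gamma\in\mathrm{SL}_d(\mathbb Z)$, the measure is well defined on $\Omega$. Also $\nu_{\omega O}=\nu_\omega$ for $O\in\mathrm{SO}(d)$. We claim that

$$d_{\rm TV}(\nu_{\omega e^H},\nu_\omega)\le\|H\|\qquad(H\in\mathfrak p), \tag{16}$$

$$\mathrm E\,\widehat\nu_\omega(k)\le2^{-d}\qquad(k\ne0), \tag{17}$$

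$$\mathrm P\Big(\widehat\nu_\omega(K)\ge1-\frac1{8d}\ \text{ for some }1\le K\le\sqrt n\Big)\ge1-(6d)^{-d}, \tag{18}$$

where $d_{\rm TV}(\nu,\nu')=\sup_B|\nu(B)-\nu'(B)|$.

By the Cauchy-Schwarz inequality, reduction modulo $\mathbb Z^d$ can only increase the affinity $\int\sqrt{pp'}$ of two densities. If $H$ has eigenvalues $h_i$, the affinity of the densities of $N$ and $e^HN$ is $\prod_i(\cosh h_i)^{-1/2}\ge e^{-\|H\|^2/4}$. Hence $\|\psi_{Ae^H}-\psi_A\|_2^2\le\|H\|^2/2$. By Cauchy-Schwarz and Parseval, the left side of (16) is at most $\|\psi_{Ae^H}-\psi_A\|_2$. This proves (16).

For (17), note that $k\theta$ is uniform given $A$. So the conditional mean of $\widehat\nu_\omega(k)$ is $(\int\psi_A)^2$. By subadditivity of the square root, $\int\psi_A$ is at most the integral over $\mathbb R^d$ of the square root of the gaussian density. As $\det A=1$, this gives $(\int\psi_A)^2\le(8\pi/144)^{d/2}\le2^{-d}$.

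For (18), let $\rho=1/(12d)$. Siegel's mean value theorem [21] states that the mean number of nonzero points of $A^{-1}\mathbb Z^d$ in a Borel set equals the volume of that set. So, with probability at least $1-(6d)^{-d}$, the cube $[-\rho,\rho]^d$ contains no such point.

In that case $A[0,\rho]^d$ injects into $\mathbb T^d$, where it has volume $\rho^d$. Its translates by $k\theta$, $0\le k\le\rho^{-d}$, cannot be disjoint. Hence there is $K$ with $1\le K\le(12d)^d$ and $K\theta=Aw/12$ modulo $\mathbb Z^d$, where $|w|^2\le1/d$. The affinity of the densities of $N$ and $N+w$ is $e^{-|w|^2/8}$. So $\widehat\nu_\omega(K)\ge e^{-1/(8d)}$, which proves (18).

*Step 3: The sequence and its association.* Let $Y$ be independent of $\omega$, with the logistic distribution function $\sigma(y)=1/(1+e^{-y})$. Put

$$\varepsilon=\frac{200\,C_0}d,\qquad q=\sigma(\varepsilon Y),\qquad b=q(1-q).$$

Given $(Y,\omega)$, define a stationary binary sequence $Z$ as follows.

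- With probability $q-b/2$ it is identically 1.
- With probability $1-q-b/2$ it is identically 0.
- With probability $b$ it is the wave $Z_x=I_{[0,1/2)}(U+x\alpha\bmod1)$, where $U$ is uniform and $\alpha$ is independent of $U$ with law $\nu_\omega$.

Put $m=\lceil64\log d\rceil$ and $T=\lfloor2^m\log2\rfloor$. Define $\xi$ by (8), from copies $Z^{ij}$ that are independent given $(Y,\omega)$. The sequence $\xi$ is strictly stationary. We prove that the variables $Z^{ij}_x$ are associated, which implies that $\xi$ is.

First fix $(Y,\omega)$ and consider one copy on a finite set of times. Let $\mu_\omega$ be the law of the wave. A nontrivial increasing set $\mathcal A$ contains the constant 1 and not the constant 0. So it has probability

$$q+b\left(\mu_\omega(\mathcal A)-\tfrac12\right). \tag{19}$$

For two such sets put $r=(\mu_\omega(\mathcal A)+\mu_\omega(\mathcal A')-1)_+$. Their intersection has probability at least $q-b/2+br$. The product of their probabilities is at most

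$$(q+br/2)^2\le q-b+br+b^2/4\le q-b/2+br .$$

Thus each copy is conditionally associated. By conditional independence, so is the whole family.

Next let $(Y,\omega)$ vary. The function $\chi(y,a)=\sigma(y)+\sigma'(y)(a-\frac12)$ satisfies $\partial_y\chi\ge\frac12|\partial_a\chi|$ for $0\le a\le1$. By (19), the conditional law of $Z$ at $(y',\omega')$ therefore stochastically dominates its law at $(y,\omega)$ whenever

$$y'-y\ge\frac2\varepsilon\,d_{\rm TV}(\nu_\omega,\nu_{\omega'}). \tag{20}$$

The same then holds for the product laws.

Let $F,G$ be nondecreasing functions of finitely many $Z^{ij}_x$, with conditional means $\widetilde F(Y,\omega)$ and $\widetilde G(Y,\omega)$. Conditional association gives $\mathrm{Cov}(F,G)\ge\mathrm{Cov}(\widetilde F,\widetilde G)$. By Hoeffding's formula, it suffices to show that any two events $\{\widetilde F>t\}$ and $\{\widetilde G>t'\}$ are positively correlated.

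Up to a null set, the first event is $\{Y>f(\omega)\}$, where $f(\omega)=\inf\{y:\widetilde F(y,\omega)>t\}$. By (20), either $f$ is identically $+\infty$ or identically $-\infty$, and the event is trivial, or

$$|f(\omega)-f(\omega')|\le\frac2\varepsilon\,d_{\rm TV}(\nu_\omega,\nu_{\omega'})\qquad\text{for all }\omega,\omega'.$$

In the latter case $f$ is bounded, and by (16) it satisfies (13) with $\ell=2/\varepsilon$. The second event is likewise $\{Y>g(\omega)\}$. By symmetry we may suppose that $a=\mathrm Ef\ge a'=\mathrm Eg$. We have to prove

$$\mathrm P(f<Y\le g)\le\mathrm P(Y>f)\,\mathrm P(Y\le g). \tag{21}$$

Put $W=\max(|f-a|,|g-a'|)$. By (15) and the choice of $\varepsilon$, we have $\mathrm Ee^{100W}\le4e$. The event $f<Y\le g$ forces $|Y-a|\le W$ and $a-a'\le2W$. Since $\log\sigma'$ is 1-Lipschitz and $97W\le e^{97W}$,

$$\mathrm P(f<Y\le g)\le\sigma'(a)e^{a'-a}\,\mathrm E\big(2We^{3W}\big)\le\frac{8e}{97}\,\sigma'(a)e^{a'-a}.$$

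On the other hand, $\log\sigma$ is 1-Lipschitz and $\sigma'(a)=\sigma(a)\sigma(-a)$. With Jensen's inequality this gives

$$\mathrm P(Y>f)\,\mathrm P(Y\le g)=\mathrm E\sigma(-f)\,\mathrm E\sigma(g)\ge\sigma'(a)e^{a'-a}\big(\mathrm Ee^{-W}\big)^2\ge(4e)^{-1/50}\sigma'(a)e^{a'-a}.$$

As $8e/97<1/4<(4e)^{-1/50}$, (21) holds. Hence $\xi$ is associated.

*Step 4: The covariances.* We apply Lemma 3 conditionally on $(Y,\omega)$. The probability of $Z_0=1$ is $q$, and

$$\delta_k=(1-q)\int|k\alpha|_{\mathbb T}\,d\nu_\omega(\alpha).$$

From $8|t|_{\mathbb T}^2\le1-\cos2\pi t\le2\pi|t|_{\mathbb T}$ we obtain

$$\frac{1-q}{2\pi}\big(1-\widehat\nu_\omega(k)\big)\le\delta_k\le\left(\frac{1-\widehat\nu_\omega(k)}8\right)^{1/2}. \tag{22}$$

The event $|\varepsilon Y|\le1/m$ fails with probability at most $2e^{-1/(\varepsilon m)}=o(d^{-2})$. When it holds, $\lambda\le e\log2<2$ and $1-q\ge2/5$.

Fix $k\ge1$. By (17), the event $\widehat\nu_\omega(k)\le1/2$ fails with probability at most $2^{1-d}$. When both events hold, (22) gives $\delta_k\ge1/32$, so the conditional covariance of $\xi_0$ and $\xi_k$ is at most $2e^{-m/32}\le2d^{-2}$. Its expectation is therefore $O(d^{-2})$, uniformly in $k$.

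The conditional mean of $\xi_x$ is $1-(1-q^m)^T$. Its derivative with respect to $Y$ is

$$m\varepsilon(1-q)\,Tq^m(1-q^m)^{T-1}\in[0,m\varepsilon],$$

and its value at $Y=0$ tends to $1/2$. So its variance is at most $m^2\varepsilon^2\,\mathrm EY^2$, and $\mathrm E\xi_0\to1/2$. Altogether,

$$\sup_{k\ge1}\mathrm{Cov}(\xi_0,\xi_k)\le C\,\frac{\log^2d}{d^2}\le C\,\frac{(\log\log n)^4}{\log^2n}.$$

In particular $\overline\xi_n-\mathrm E\xi_0\to0$ in probability.

*Step 5: The exceptional lag.* With probability tending to one, $|\varepsilon Y|\le1/m$ and a lag as in (18) exists. Let $K=K(\omega)$ be the least such lag. Then (22) gives $\delta_K\le1/(8\sqrt d)$. By Lemma 3, for every $i$,

$$\mathrm P(\xi_i\ne\xi_{i+K}\mid Y,\omega)\le\frac m{2\sqrt d}\longrightarrow0 .$$

Since $K\le\sqrt n$, we get $\mathrm EQ_n(\xi)\to0$. The lower bound in Lemma 2 therefore tends to $1/4$ in probability, which completes the proof. ■

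## 4 Error criteria

Consider first the worst case error. For $a>0$, let $R_n(a)$ be the supremum of $\mathrm ED_n$ over all strictly stationary associated sequences with uniform marginals that satisfy $v_n\le\log^{-a}n$ at the given sample size. Let $R_n^{\rm UI}(a)$ be the same supremum over UI sequences. Theorems 1, 3 and 4, together with (7), give

$$\lim_nR_n(a)=0\quad(a>2),\qquad\liminf_nR_n(a)\ge\tfrac15\quad(a<2),$$

$$\lim_nR^{\rm UI}_n(a)=0\quad(a>1),\qquad\limsup_nR^{\rm UI}_n(a)\ge\tfrac15\quad(a<1).$$

So for $1<a<2$ the same variance bound guarantees a small error for every UI sequence, but not for every associated sequence. It also follows that the factor $\log N$ in (3) cannot be replaced by any smaller power of $\log N$. Our results do not decide the boundary cases, $a=2$ for $R_n$ and $a=1$ for $R_n^{\rm UI}$.

We turn to the mean square error, which [12] treats at a fixed lag. Its simultaneous version is

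$$\mathrm{MSE}^*_n(s,t)=\mathrm E\max_{1\le k<n}\Big(1-\frac kn\Big)^2\big(\widehat\varphi_{k,n}(s,t)-\varphi_k(s,t)\big)^2 .$$

Let $F_n$ be the empirical distribution function, and put $w_n=\sup_s\mathrm{Var}(F_n(s))$. The functions

$$f_k=\frac1n\sum_{i=1}^{n-k}I_{[0,s]}(X_i)I_{[0,t]}(X_{i+k})$$

are almost surely continuous. They satisfy $f_k\ll S$ with $S=-F_n(s)-F_n(t)$, and $\mathrm{Var}(S)\le4w_n$. Lemma 1 bounds the mean of $\max_k|f_k-\mathrm Ef_k|$, and (2) bounds its variance. Hence, for $n\ge2$,

$$\sup_{s,t}\mathrm{MSE}^*_n(s,t)\le Cw_n\log^2n,$$

with $\log n$ in place of $\log^2n$ for UI sequences.

Now suppose that $\sum_j\mathrm{Cov}^{1/3}(X_1,X_j)<\infty$. Lemma 4.5 of Yu [22] gives $\varphi_k(s,t)\le C\,\mathrm{Cov}^{1/3}(X_1,X_{k+1})$, so $w_n=O(1/n)$. Therefore

$$\sup_{s,t}\mathrm{MSE}^*_n(s,t)=O\left(\frac{\log^2n}n\right),$$

and the rate is $O(\log n/n)$ for UI sequences. Integrating over $(s,t)$ gives the same bounds for the expected maximum, over all lags, of the weighted integrated square error. Under this summability condition, passing from one lag to all lags thus costs at most a factor $\log^2n$ over the rate $1/n$ found in [12].
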